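\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.0in]{geometry}

\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\providecommand{\norm}[1]{\lVert#1\rVert}
\providecommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\om}{\omega}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\win}[1]{^{[#1]}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\mge}{\succcurlyeq}
\newcommand{\mle}{\preccurlyeq}

\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\title{Unbiased Sparse Deconvolution by\\ Non-Separable Regularization of Minimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
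\maketitle

\begin{abstract}
Selesnick and Bayram gave a non-convex bivariate penalty that keeps sparse deconvolution convex. It reduces to the $\ell_1$ norm once the filter has more than one spectral null. We extend their theorems to any number of variables and any positive semidefinite matrix, and we determine how many neighboring samples a penalty has to couple. For a finite impulse response filter with $Z$ nulls, windows of $(2k-1)Z+1$ samples suffice to keep the objective function convex while removing the bias on $k$ large spikes of arbitrary positions and signs. With a suitable univariate penalty, the minimizer is then exactly the oracle least squares estimate. This includes a case in which the standard generalized minimax-concave penalty misses that estimate with probability at least one half. Among sliding-window penalties that lie between zero and the $\ell_1$ norm and differ from it by a smooth term, the window length cannot be improved for any $k$ and $Z$.
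\end{abstract}

\section{Introduction}

Regularization by the $\ell_1$ norm leads to convex problems, but it shrinks large signal values. Non-convex penalties can remove this bias, usually at the price of spurious local minima. The price is avoided when the negative curvature of the penalty is dominated by the curvature of the data fidelity term \cite{BZ,Nik}.

A separable penalty can use only the smallest curvature of that term. Selesnick and Bayram \cite{SB} showed that a non-separable penalty can do better. For each positive semidefinite $2\times2$ Toeplitz matrix, they constructed a penalty that uses all of its curvature, differs from the $\ell_1$ norm by a twice continuously differentiable concave function, and lies between two separable penalties. Summing it over adjacent pairs of samples gives a convex formulation of deconvolution. They observed that nothing is gained for a filter with several nulls, and they asked for a $K$-variate generalization.

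In this paper, we give a generalization that retains all three properties (Theorems~\ref{thm:cvx}--\ref{thm:filt}). Our main results concern the choice of $K$. We find an order that removes the bias on clusters of spikes for every finite impulse response (FIR) filter (Theorem~\ref{thm:main}), prove an oracle property whose constants do not depend on the signal length (Theorem~\ref{thm:oracle}), and show that the order is optimal (Theorem~\ref{thm:lower}).

\subsection{Basic problem statement}

Let $h\neq0$ be a real FIR filter, and let $Hx=h*x$ be its full convolution with $x\in\RR^N$. We consider the objective function
\begin{equation}
\label{eq:F}
F(x)=\half\norm{y-Hx}_2^2+\lam\Psi(x),\qquad \lam>0,
\end{equation}
with a penalty built from the windows $x\win{n}=(x_{n+1},\dots,x_{n+K})$,
\begin{equation}
\label{eq:Psi}
\Psi(x)=\norm{x}_1+\Theta(x),\qquad \Theta(x)=\sum_{n\in\ZZ}S(x\win{n}).
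\end{equation}
We call $K$ the \emph{order}. The function $S\colon\RR^K\to\RR$ may depend on $h$ and $\lam$, but not on $N$.

\begin{defn}
The penalty \eqref{eq:Psi} is \emph{admissible} if $S$ is continuously differentiable, $S(0)=0$, $0\le\Psi(x)\le\norm{x}_1$ for all $x$, and $F$ is convex for every $N$. It is \emph{$k$-unbiased} if $\Psi(tx)/t\to0$ as $t\to\infty$ for every $x$ with at most $k$ non-zero samples.
\end{defn}

Unbiasedness is necessary for the exact recovery of large spikes. Indeed, if $tx$ minimizes $F$ for the noise-free data $y=tHx$ for all large $t$, then the derivative of $t\mapsto\Psi(tx)$ vanishes for all large $t$.

Let $Z$ be the number of zeros of the frequency response $H(\om)$ in $(-\pi,\pi]$, counted with multiplicity. For $k\ge1$, let $K^*(h,k)$ be the least order of an admissible $k$-unbiased penalty. We prove
\begin{equation}
\label{eq:summary}
Z+1\;\le\;K^*(h,k)\;\le\;(2k-1)Z+1 .
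\end{equation}
The upper bound is attained by every filter if $k=1$ or $Z\le1$. For all other $k$ and $Z$ it is attained by $h=(1,0,\dots,0,\pm1)$. Separable penalties correspond to $Z=0$, and the bivariate penalty of \cite{SB} adds the case $Z=k=1$.

\subsection{Related work}

Two multivariate penalties followed \cite{SB}. Selesnick and Farshchian \cite{MUSR} subtract from $\norm{x}_1$ a sum of even convex functions of the entries of a vector $Bx$. Penalties of this form can treat an isolated spike ($k=1$), but a non-separable one cannot treat all pairs of spikes. To see this, note that $\Psi(tx)/t\to\norm{x}_1-\norm{Bx}_1$ after the rows of $B$ are rescaled. If the limit vanishes at every $e_i$ and $e_i\pm e_j$, then the columns of $B$ have disjoint supports, and the penalty is separable.

The generalized minimax-concave (GMC) penalty \cite{GMC} subtracts from the $\ell_1$ norm its infimal convolution with $\half\norm{B\,\cdot\,}_2^2$, and it preserves convexity for arbitrary $H$. It is tied to one univariate penalty, and its smooth part is only once differentiable. With the standard choice $B\propto H$ it couples all $N$ samples, and it can miss the oracle estimate however large the spikes are (Sec.~\ref{sec:eg}). The infimal convolution idea has been widely generalized \cite{LiGME,SSR,ZY}, and Definition~\ref{def:S} borrows it. Those papers give sufficient conditions for convexity and algorithms. To our knowledge, the order needed for unbiasedness has not been determined before.

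Atamt\"urk and G\'omez \cite{AG} derive non-separable penalties from convex relaxations of the $\ell_0$ problem. They do not require the form \eqref{eq:Psi}, and our lower bounds do not address their penalties. Oracle properties are known for separable non-convex penalties when the objective function is allowed to be non-convex \cite{LW}. A bound on the number of spikes per window, in place of a minimum separation, was used for positive spikes in \cite{MC}. We use a weighted form of the null space property \cite{CDD}, and we certify optimality in the manner of Fuchs \cite{Fuchs}.

\subsection{Notation}

Signals in $\RR^N$ are extended by zero to $\ZZ$, and $e_j$ is the $j$th unit vector. The vector $x_J$ agrees with $x$ on the index set $J$ and is zero elsewhere. For weights $w_j\ge0$ we put $\norm{u}_w=\sum_jw_j\abs{u_j}$ and $W=\diag(w)$, and $w_{\min}$ is the smallest non-zero weight. The symbol $\mle$ is the positive semidefinite order, and $t_+=\max\{t,0\}$.

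\section{Univariate Penalties}

We take $\phi(t;0)=\abs t$ and $\phi(t;a)=\phi(at;1)/a$ for $a>0$. The function $\phi(\,\cdot\,;1)$ is continuous, even, and zero at the origin. On $(0,\infty)$ it is twice continuously differentiable, non-decreasing and concave, with $\phi'(0^+)=1$ and $\phi''\ge\phi''(0^+)=-1$. Every penalty allowed in \cite{SB} qualifies, including the rational, logarithmic and arctangent penalties.

For $a>0$, the function $g(t;a)=\abs t-\phi(t;a)$ is therefore even, convex, coercive and twice continuously differentiable, and
\begin{equation}
\label{eq:g}
g(0;a)=g'(0;a)=0,\qquad \abs{g'(t;a)}\le1,\qquad 0\le g''(t;a)\le g''(0;a)=a .
\end{equation}

For exact recovery we need a penalty that is eventually constant. Given $0<\delta<1$ and $L\ge2$, define $\phi=\phi_{\delta,L}$ by
\begin{equation}
\label{eq:flat}
\phi'(t;1)=(1-\delta)(1-t/\alpha)_+^2+\delta\,(1-t/L)_+^2\quad(t>0),\qquad \alpha=\frac{2(1-\delta)}{1-2\delta/L}\le2 .
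\end{equation}
It has the properties above, is constant for $t\ge L$, and satisfies $\phi(t;1)\le1+\delta\abs t$.

\section{Multivariate Concave Function}

We first construct a concave function whose Hessian at the origin is prescribed.

\begin{defn}
\label{def:S}
Let $w\in\RR^K$ have positive entries, let $a>0$, and let $0\mle M\mle aW$. Put $E=I-(aW)^{-1}M$, $R=ME$, and $G(v)=\sum_jw_j\,g(v_j;a)$. We define $S\colon\RR^K\to\RR$ by
\begin{equation}
\label{eq:S}
S(u)=-\min_{p\in\RR^K}\bigl\{G(u-Ep)+\half p\tr Rp\bigr\}.
\end{equation}
If some weights are zero, then the corresponding rows and columns of $M$ vanish, and we apply the definition to the remaining variables.
\end{defn}

The matrices are best understood in a common basis. Choose an invertible $V$ with $V\tr(aW)V=I$ and $V\tr MV=\diag(\mu_i)$. Then $0\le\mu_i\le1$ and
\begin{equation}
\label{eq:diag}
V^{-1}EV=\diag(1-\mu_i),\qquad V\tr RV=\diag\bigl(\mu_i(1-\mu_i)\bigr).
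\end{equation}
In particular $R\mge0$, so $S\le0=S(0)$. The next lemma is proven in Appendix~\ref{app:S}.

\begin{lemma}
\label{lem:S}
The minimum in \eqref{eq:S} is attained, and $\nabla S(u)=-\nabla G(u-Ep)$ for every minimizer $p$. The function $S$ is concave and twice continuously differentiable, with
\[
-M\mle\nabla^2S(u)\mle0\quad\text{for all }u,\qquad \nabla^2S(0)=-M .
\]
\end{lemma}

This extends Lemmas 1 and 2 of \cite{SB}. The matrix $M$ may be singular and $g''$ may vanish, so the minimizer $p$ need not be unique.

\section{Multivariate Penalties}

\begin{defn}
With $S$ as in Definition~\ref{def:S}, the $K$-variate penalty is $\psi(u)=\norm{u}_w+S(u)$.
\end{defn}

If $M=aW$, then $E=0$ and $\psi$ is separable. If $K=2$, $w=(1,1)$ and all entries of $M$ equal $a/2$, then $\psi(u)=\norm u_1-g(u_1+u_2;a/2)$. This is the penalty of \cite{SB} in the singular case.

\begin{theorem}
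\label{thm:cvx}
Let $H$ be any matrix with $K$ columns. The function $\half\norm{y-Hu}_2^2+\lam\psi(u)$ is convex if and only if $\lam M\mle H\tr H$.
\end{theorem}

\begin{proof}
The function is the sum of $\lam\norm u_w$ and a function with Hessian $H\tr H+\lam\nabla^2S(u)\mge H\tr H-\lam M$. This gives sufficiency. On the open positive orthant $\norm u_w$ is linear, so convexity forces that Hessian to be positive semidefinite there. Letting $u\to0$ gives necessity.
\end{proof}

\begin{theorem}
\label{thm:bounds}
If $a_0W\mle M\mle aW$ with $a_0\ge0$, then
\[
\sum_jw_j\,\phi(u_j;a)\;\le\;\psi(u)\;\le\;\sum_jw_j\,\phi(u_j;a_0).
\]
\end{theorem}

The proof is in Appendix~\ref{app:bounds}. Take unit weights and $M=H\tr H/\lam$, and let $a$ and $a_0$ be the extreme eigenvalues of $M$. We then obtain the conclusions of Theorems 1--3 of \cite{SB} in every dimension, with no Toeplitz assumption.

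\section{Sparse Deconvolution}

We return to \eqref{eq:F}. From now on the weights sum to one, so that \eqref{eq:Psi} reads $\Psi(x)=\sum_n\psi(x\win n)$.

\subsection{Convexity condition}

\begin{theorem}
\label{thm:filt}
Let $S$ be as in Definition~\ref{def:S}, and let $P(\om)=\sum_{i,j}M_{ij}\cos((i-j)\om)$. Then $F$ is convex for every $N$ if and only if
\[
\lam P(\om)\le\abs{H(\om)}^2\quad\text{for all }\om .
\]
In that case $\Psi$ is admissible and $F-\lam\norm{\cdot}_1$ is convex.
\end{theorem}

\begin{proof}
Let $X$ be the Fourier transform of $x\in\RR^N$, and define the symmetric matrix $P_N$ by
\[
x\tr P_Nx=\sum_n(x\win n)\tr Mx\win n=\frac1{2\pi}\int_{-\pi}^{\pi}P(\om)\abs{X(\om)}^2\,d\om .
\]
By Lemma~\ref{lem:S}, $\nabla^2\Theta\mge-P_N$, with equality at the origin. As in Theorem~\ref{thm:cvx}, both $F$ and $F-\lam\norm\cdot_1$ are convex exactly when $\lam P_N\mle H\tr H$. This holds for all $N$ exactly when $\lam P\le\abs H^2$, because trigonometric polynomials are dense in $L^2$. Theorem~\ref{thm:bounds} with $a_0=0$ gives $0\le\Psi(x)\le\norm x_1$.
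\end{proof}

Every non-negative cosine polynomial $P$ of degree less than $K$ occurs. Take uniform weights, $M=(\min P)W+\beta\beta\tr$ where $\beta$ is a real spectral factor of $P-\min P$, and $a$ large enough. Theorem 6 of \cite{SB} is the sufficient condition for degree one.

If $Z\ge1$, then $M$ has to be singular, and the upper bound of Theorem~\ref{thm:bounds} is just the $\ell_1$ norm. We now choose $w$ and $M$ so that a non-convex upper bound survives on sparse signals.

\subsection{Null modes}

Factor $h=b*c$, where the real filter $b$ has length $Z+1$ and all its zeros on the unit circle, and $c$ has none there. The \emph{null modes} form the space
\[
\NN=\{z\in\RR^{\ZZ}:b*z=0\}.
\]
Any $Z$ consecutive values of a null mode can be prescribed, and they determine it. Let $\NN_K=\{z\win0:z\in\NN\}$. We look for weights with the null space property
\begin{equation}
\label{eq:nsp}
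\norm{z_J}_w\le\half\norm z_w\quad\text{for all }z\in\NN_K\text{ and }\abs J\le k .
\end{equation}
By the triangle inequality, \eqref{eq:nsp} implies
\begin{equation}
\label{eq:nsp2}
\norm{u-z}_w\ge\norm u_w\quad\text{if $z\in\NN_K$ and $u$ has at most $k$ non-zero entries.}
\end{equation}
Call $w$ \emph{$q$-balanced} if $(q+1)\,w_j\abs{z_j}\le\norm z_w$ for all $z\in\NN_K$ and all $j$. For $q\ge2k-1$ this implies \eqref{eq:nsp}.

\begin{lemma}
\label{lem:w}
If $q\ge1$ is an integer and $K\ge qZ+1$, then $q$-balanced weights exist.
\end{lemma}

The lemma is proven in Appendix~\ref{app:w}.

\subsection{Unbiased penalty}

Let $K>Z$ and let $w$ satisfy \eqref{eq:nsp}. We fit a null mode to each window and keep the cost of the residual:
\begin{equation}
\label{eq:Snull}
S(u)=-\min_{z\in\NN_K}\sum_jw_j\,g(u_j-z_j;a).
\end{equation}
This is Definition~\ref{def:S} with $M=aM_1$, where
\[
u\tr M_1u=\min_{z\in\NN_K}\sum_jw_j(u_j-z_j)^2 .
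\]
Indeed, on the variables of positive weight, $E$ is then the $W$-orthogonal projection onto the restriction of $\NN_K$, and $R=0$. By the Cauchy--Schwarz inequality and \eqref{eq:nsp2},
\begin{equation}
\label{eq:M1}
u\tr M_1u\ge\norm u_w^2\quad\text{if $u$ has at most $k$ non-zero entries.}
\end{equation}

Let $P_1$ be the cosine polynomial of $M_1$, and let $\gamma$ be the largest number with $\gamma P_1\le\abs H^2$. It is finite, since the mean of $P_1$ is the trace of $M_1$, which is positive by \eqref{eq:M1}.

\begin{theorem}
\label{thm:main}
Let $h$ have $Z$ nulls and let $k\ge1$. Weights satisfying \eqref{eq:nsp} exist for $K=(2k-1)Z+1$. For any $K>Z$ and any such weights we have $\gamma>0$, and the penalty given by \eqref{eq:Psi} and \eqref{eq:Snull} with $a=\gamma/\lam$ is admissible. If every window of $x$ has at most $k$ non-zero entries, then
\begin{equation}
\label{eq:sandwich}
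\sum_n\phi(x_n;a)\;\le\;\Psi(x)\;\le\;\sum_n\phi(x_n;a/K).
\end{equation}
In particular, $\Psi$ is $k$-unbiased whenever $\phi(t;1)/t\to0$.
\end{theorem}

\begin{proof}
The weights come from Lemma~\ref{lem:w} with $q=2k-1$.

The space $\NN_K$ consists of those $u$ for which the $K-Z$ fully overlapping samples of $b*u$ vanish. Since $M_1$ annihilates $\NN_K$, the form $u\tr M_1u$ is at most a constant times the sum of the squares of these samples. Summing over windows shows that $P_1$ is at most a constant times the squared magnitude response of $b$. The response of $c$ is bounded away from zero, so $\gamma>0$. Theorem~\ref{thm:filt} now gives admissibility.

The lower bound in \eqref{eq:sandwich} follows from Theorem~\ref{thm:bounds}. For the upper bound, let $u$ be a window of $x$ and let $z\in\NN_K$. By Jensen's inequality and \eqref{eq:nsp2},
\[
\sum_jw_j\,g(u_j-z_j;a)\ge g(\norm{u-z}_w;a)\ge g(\norm u_w;a).
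\]
Hence $\psi(u)\le\phi(\norm u_w;a)\le\sum_j\phi(w_ju_j;a)$, as $\phi$ is subadditive. Summing over windows and using concavity,
\[
\Psi(x)\le\sum_n\sum_j\phi(w_jx_n;a)\le\sum_nK\phi(x_n/K;a)=\sum_n\phi(x_n;a/K).\qedhere
\]
\end{proof}

Thus, on locally sparse signals, $\Psi$ lies between two non-convex separable penalties. When $Z\ge1$, neither of the two keeps $F$ convex for large $N$.

\subsection{Optimality of the oracle estimate}

For $A\subset\{1,\dots,N\}$, let $x^A$ minimize $\norm{y-Hx}_2$ among signals supported in $A$. It is unique, since full convolution is injective. When $A$ is the true support, $x^A$ is the \emph{oracle estimate}. To show that it minimizes $F$, we need the gradient of $S$ at sparse windows.

\begin{lemma}
\label{lem:grad}
Let $w$ be $q$-balanced with $q\ge2k-1$, and let $S$ be given by \eqref{eq:Snull} with $\phi=\phi_{\delta,L}$. Let $u\in\RR^K$ have support $J$ with $\abs J\le k$, and put $r=-\nabla S(u)$.
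\begin{enumerate}[(a)]
\item There is a constant $c_0$, depending only on $\NN_K$, $w$ and $k$, such that if $\abs{u_j}>c_0L/a$ for all $j\in J$, then $r_j=w_j\sign(u_j)$ for all $j\in J$.
\item Suppose at most $m\le k$ indices in $J$ have positive weight, and $0<\tau<\delta<1-m/(q+1-m)$. If $L$ exceeds a threshold depending only on $w,q,m,\delta,\tau$, then $\abs{r_j}\le(1-\tau)w_j$ for all $j\notin J$.
\end{enumerate}
\end{lemma}

The lemma is proven in Appendix~\ref{app:grad}.

\begin{theorem}
\label{thm:oracle}
Let $K=qZ+1$, let $w$ be $q$-balanced, and let $a=\gamma/\lam$ in \eqref{eq:Snull}. Assume either
\begin{enumerate}[(i)]
\item $q=2k-1$, $\;D=2K-1$, and $\eta=w_{\min}/2$; or
\item $q\ge2k$, $\;D=K$, and $0<\eta<1-k/(q+1-k)$.
\end{enumerate}
There are $\delta$, $L$ and $C$, independent of $N$, $\lam$, $y$ and $A$, such that the following holds for $\phi=\phi_{\delta,L}$. If $A$ contains at most $k$ of any $D$ consecutive integers, and
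\begin{equation}
\label{eq:oraclecond}
\min_{n\in A}\abs{x^A_n}>C\lam,\qquad \norm{H\tr(y-Hx^A)}_\infty<\eta\lam,
\end{equation}
then $x^A$ is the unique minimizer of the convex function $F$.
\end{theorem}

\begin{proof}
We have $[\nabla\Theta(x)]_n=\sum_j\partial_jS(x\win{n-j})$ and $\abs{\partial_jS}\le w_j$. We first choose $\delta$ and $L$ so that
\begin{equation}
\label{eq:off}
\abs{[\nabla\Theta(x^A)]_n}\le1-\eta\quad\text{for }n\notin A .
\end{equation}
In case (ii), apply Lemma~\ref{lem:grad}(b) to every window, with $m=k$ and $\tau=\eta$.

In case (i), consider the two windows in which sample $n$ occupies the first and the last position of positive weight. Their positively weighted samples lie in $[n,n+K-1]$ and $[n-K+1,n]$, respectively. So one of the two has at most $m=\lfloor k/2\rfloor$ such samples in $A$. Since $m/(2k-m)\le1/3$, Lemma~\ref{lem:grad}(b) applies to that window with $\tau=1/2$ and $\delta=3/5$. This gives \eqref{eq:off}.

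Now put $C=c_0L/\gamma$. By Lemma~\ref{lem:grad}(a), $[\nabla\Theta(x^A)]_n=-\sign(x^A_n)$ for $n\in A$. Let $d$ be the gradient at $x^A$ of the convex function $F-\lam\norm\cdot_1$. The vector $H\tr(y-Hx^A)$ vanishes on $A$. Hence $d_n=-\lam\sign(x_n^A)$ on $A$, while $\abs{d_n}<\lam$ off $A$. For every $x$,
\[
F(x)-F(x^A)\ge d\tr(x-x^A)+\lam\norm x_1-\lam\norm{x^A}_1\ge\sum_{n\notin A}(\lam-\abs{d_n})\abs{x_n}.
\]
So $x^A$ is a minimizer, and all minimizers are supported in $A$. Among such signals, $\Psi$ is constant near $x^A$ by Lemma~\ref{lem:grad}(a), and the data fidelity term is strictly convex. Thus $x^A$ is an isolated point of the convex set of minimizers, and so its only point.
\end{proof}

\begin{cor}
\label{cor:noise}
In the setting of Theorem~\ref{thm:oracle}, let $x^0$ have a support $A$ as described there, and let $y-Hx^0$ be white Gaussian noise of variance $\sigma^2$. Let $N\ge2$ and $\lam=2\sigma\norm h_2\sqrt{\log N}/\eta$. If
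\[
\min_{n\in A}\abs{x_n^0}>C\lam+2\sigma\sqrt{(K/\gamma)\log N},
\]
then the oracle estimate is the unique minimizer of $F$ with probability at least $1-4/N$.
\end{cor}

\begin{proof}
For $x$ supported in $A$, \eqref{eq:M1} gives
\[
\norm{Hx}_2^2\ge\gamma\sum_n\norm{x\win n}_w^2\ge\gamma\norm w_2^2\norm x_2^2\ge(\gamma/K)\norm x_2^2 .
\]
So the entries of $x^A-x^0$ are centered Gaussian variables of variance at most $\sigma^2K/\gamma$. The entries of $H\tr(y-Hx^A)$ are centered Gaussian variables of variance at most $\sigma^2\norm h_2^2$. By the union bound, each condition in \eqref{eq:oraclecond} fails with probability at most $2N e^{-2\log N}=2/N$.
\end{proof}

The spikes may be adjacent, their signs are arbitrary, and their number may be proportional to $N$. Amplitudes of order $\sigma\sqrt{\log N}$ suffice. As $q$ grows, the noise tolerance $\eta$ approaches one.

\section{Algorithm}

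The forward-backward iteration used in \cite{SB} carries over:
\[
x\leftarrow\soft\bigl(x+\mu[H\tr(y-Hx)-\lam\nabla\Theta(x)],\ \mu\lam\bigr),\qquad 0<\mu<2/\norm H_2^2,
\]
where $\soft$ is soft thresholding. The smooth part of $F$ has a Hessian between $0$ and $H\tr H$, and $F$ is coercive, so the iterates converge to a minimizer \cite{CW}. For the penalty \eqref{eq:Snull}, evaluating $\nabla\Theta$ amounts to $N+K-1$ independent smooth convex problems in $Z$ variables each.

\section{Examples}
\label{sec:eg}

\subsection{Example 1}

Let $h=(1,1)/2$. Then $Z=1$, the null modes are the multiples of $(-1)^n$, and uniform weights are $(K-1)$-balanced. The bivariate penalty of \cite{SB} is
\[
\Psi(x)=\norm x_1-\half\sum_ng(x_n+x_{n+1};a/2).
\]
It is biased on a pair of opposite spikes, since $\Psi(te_1-te_2)\ge t$. Theorem~\ref{thm:main} removes the bias on all pairs with $K=4$, and Theorem~\ref{thm:lower} below shows that $K=3$ cannot.

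Now let $N\ge4$, $x^0=t(e_1+e_3)$ with $t>0$, and $A=\{1,3\}$, and add white Gaussian noise. Consider the GMC penalty with $B\tr B=(\kappa/\lam)H\tr H$, where $0<\kappa\le1$. By conjugate duality it equals
\[
\norm x_1-\max_{\norm r_\infty\le1}\bigl\{r\tr x-\half r\tr(B\tr B)^{-1}r\bigr\},
\]
and the maximizer $r$ is the gradient of the subtracted term.

Suppose $x^A$ has the correct signs and minimizes the GMC objective function. Optimality on $A$ forces $r_1=r_3=1$. So $r$ minimizes $r\tr(H\tr H)^{-1}r$ on that face of the cube. The minimizer subject only to $r_1=r_3=1$ is
\[
2H\tr H(e_1+e_3)=(1,1,1,\half,0,\dots,0),
\]
which lies in the cube. Hence $r_2=1$, and optimality at the second sample requires $[H\tr(y-Hx^A)]_2\le0$. This event has probability $1/2$.

Therefore GMC returns the correctly signed oracle estimate with probability at most $1/2$, for all $t$, $\lam$ and $\kappa$. By Corollary~\ref{cor:noise}, the four-variate penalty returns it with probability at least $1-4/N$ once $t$ exceeds a constant multiple of $\sigma\sqrt{\log N}$.

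\subsection{Example 2}

For the $m$-point moving average with $m\ge3$, the penalty of \cite{SB} is the $\ell_1$ norm. Here $Z=m-1$, and the null modes are the $m$-periodic sequences of mean zero. No sample of such a sequence carries more than half of the $\ell_1$ norm of a period. So uniform weights on $K=km$ samples are $(2k-1)$-balanced, and Theorem~\ref{thm:main} applies. For $k\ge2$ this is less than $(2k-1)Z+1$, so a particular filter may need less than the worst-case order.

\section{Limitations of $K$-variate Penalties}

The next theorem applies to every admissible penalty, however it is constructed. Parts (a) and (b) do not assume that $S$ is concave.

\begin{theorem}
\label{thm:lower}
Let $h$ have $Z\ge1$ nulls, and let $\Psi$ be admissible of order $K$.
\begin{enumerate}[(a)]
\item If $K\le Z$, then $\Psi(x)=\norm x_1$ for all $x$.
\item If $\Psi$ is $k$-unbiased, then every non-zero null mode has at least $2k$ non-zero entries in some window of length $K$.
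\item If $\Psi$ is $k$-unbiased and $S$ is concave, then some weights satisfy \eqref{eq:nsp}, and $K\ge Z+2k-1$.
\end{enumerate}
\end{theorem}

The theorem is proven in Appendix~\ref{app:lower}. Part (a) and Theorem~\ref{thm:main} give \eqref{eq:summary}.

If $b=(1,0,\dots,0,\pm1)$, then some non-zero null mode is supported on the multiples of $Z$. Part (b) then forces $K\ge(2k-1)Z+1$. When $Z=1$, the factor $b$ always has this form up to scale. This proves the cases of equality stated after \eqref{eq:summary}.

Part (c) settles the concave case for each individual filter. An admissible $k$-unbiased penalty of order $K$ with concave $S$ exists if and only if $K>Z$ and some weights satisfy \eqref{eq:nsp}. The penalty \eqref{eq:Snull} therefore attains the least possible order in that class.

\section{Conclusion}

The convexity theorem and the separable bounds of \cite{SB} extend to any number of variables. In deconvolution, the order needed to remove the bias on $k$ spikes is governed by the number $Z$ of spectral nulls. In the worst case it is exactly $(2k-1)Z+1$, and at this order a convex problem returns the oracle estimate for strong spikes.

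We have not determined $K^*(h,k)$ for every individual filter when $k,Z\ge2$ and $S$ may be non-concave. The constants $\gamma$ and $C$ depend on the filter and the window, and we have not optimized them or studied them numerically.

\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:S}}
\label{app:S}

We may assume that all weights are positive. By \eqref{eq:diag}, we may restrict $p$ to the span of the columns of $V$ with $\mu_i<1$. On this subspace $E$ is injective. For $0\le\eps\le1$, put
\[
G_\eps(v)=G(v)+\tfrac\eps2\norm v_2^2,\qquad T_\eps(u)=\min_p\bigl\{G_\eps(u-Ep)+\half p\tr Rp\bigr\},
\]
so that $T_0=-S$. Minimizers exist because $G$ is coercive. They satisfy $G(u-Ep)\le G_1(u)$, so they are bounded for bounded $u$, uniformly in $\eps$.

The function $T_\eps$ is convex, being a partial minimum of a convex function. Freezing a minimizer $p$ gives a smooth majorizer that touches $T_\eps$ at $u$. Hence $T_\eps$ is differentiable, and $\nabla T_\eps(u)=\nabla G_\eps(v)$ with $v=u-Ep$.

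For $d\in[0,\infty)^K$, define the Schur complement $Q(d)\mge0$ by
\[
\xi\tr Q(d)\,\xi=\inf_p\Bigl\{\sum_jd_j[\xi-Ep]_j^2+p\tr Rp\Bigr\}.
\]
We claim that $Q$ is continuous on the closed orthant. The right side is an infimum of continuous functions of $d$, so it is upper semicontinuous. If $d'\to d$ and $0<t<1$, then eventually $d'\ge td$ entrywise, and then $Q(d')\mge tQ(d)$. This gives lower semicontinuity.

Put $d_j(u,\eps)=w_jg''(v_j;a)+\eps$. For $\eps>0$, the Hessian with respect to $p$ is positive definite. The implicit function theorem then shows that $T_\eps$ is twice continuously differentiable, with $\nabla^2T_\eps(u)=Q(d(u,\eps))$.

For $\eps=0$, the vector $d(u,0)$ does not depend on the minimizer. Indeed, $g'(v_j;a)$ is fixed by $\nabla T_0(u)$, and if $g'$ takes the same value at two distinct points, then $g''$ vanishes at both. Since minimizers are locally bounded and limits of minimizers are minimizers, both $\nabla T_\eps(u)$ and $d(u,\eps)$ are jointly continuous on $\RR^K\times[0,1]$. So the gradient and the Hessian of $T_\eps$ converge locally uniformly as $\eps\to0$. It follows that $T_0$ is twice continuously differentiable, with Hessian $Q(d(u,0))$.

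Finally, $0\le d(u,0)\le aw$ by \eqref{eq:g}, and $d(0,0)=aw$. The map $Q$ is monotone. It satisfies $Q(aw)=M$, by \eqref{eq:diag} and the identity
\[
\min_p\bigl\{(\xi-(1-\mu)p)^2+\mu(1-\mu)p^2\bigr\}=\mu\xi^2,\qquad 0\le\mu\le1 .
\]
This proves the Hessian bounds. \qed

\subsection{Proof of Theorem \ref{thm:bounds}}
\label{app:bounds}

Taking $p=0$ in \eqref{eq:S} gives the lower bound. The upper bound is immediate if $a_0=0$ or $a_0=a$. Otherwise put $\beta=a_0/a$. By convexity and $g(t;1)\le t^2/2$, for scalars $v$ and $e$,
\[
g(v+e;a_0)=\frac1{a_0}\,g\Bigl(\beta\,av+(1-\beta)\frac{a_0e}{1-\beta};1\Bigr)\le g(v;a)+\frac{\beta}{1-\beta}\cdot\frac{ae^2}2 .
\]
Apply this to each entry of $u=(u-Ep)+Ep$:
\[
\sum_jw_j\,g(u_j;a_0)\le G(u-Ep)+\frac{\beta}{2(1-\beta)}(Ep)\tr(aW)(Ep).
\]
Since $\mu_i\ge\beta$, we have $\frac\beta{1-\beta}(1-\mu_i)^2\le\mu_i(1-\mu_i)$. By \eqref{eq:diag}, the last term is at most $\half p\tr Rp$. Minimizing over $p$ gives the upper bound. \qed

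\subsection{Proof of Lemma \ref{lem:w}}
\label{app:w}

Rescaling coordinates to equalize their influence on a subspace is a familiar idea \cite{Forster}. Here we combine a rank bound with a classical covering argument of Sperner type. The rank bound refines an inequality of Fan and Hoffman \cite{FH}, and we claim no novelty for it; see Lavi \cite{Lavi} for more general packing bounds. The proof below uses the partition argument of Lov\'asz \cite{Lov}. If $K=1$, then $Z=0$ and there is nothing to prove, so let $K\ge2$.

\emph{Rank bound.} Let $Y$ be a real $K\times K$ matrix with unit diagonal and $\sum_{j\ne i}\abs{Y_{ij}}<q$ for all $i$. We show that its rank is at least $K/q$.

Choose $U$ with zero diagonal, positive off-diagonal entries $U_{ij}\ge\abs{Y_{ij}}$, and all row sums equal to some $\rho<q$. The stochastic matrix $U/\rho$ has a positive stationary vector $\pi$. The symmetric numbers $c_{ij}=(\pi_iU_{ij}+\pi_jU_{ji})/2$ satisfy $\sum_jc_{ij}=\rho\pi_i$.

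Partition the indices into $q$ classes, possibly empty, so as to minimize the sum of $c_{ij}$ over pairs $i\sim j$ in a common class. Moving one index cannot lower this sum, so $\sum_{j\sim i}c_{ij}\le\rho\pi_i/q<\pi_i$. For $\xi\ne0$ supported in one class,
\[
\sum_{i,j}\pi_iY_{ij}\xi_i\xi_j\ge\sum_i\pi_i\xi_i^2-\sum_{i\ne j}c_{ij}\abs{\xi_i\xi_j}\ge\sum_i\Bigl(\pi_i-\sum_{j\sim i}c_{ij}\Bigr)\xi_i^2>0 .
\]
So the principal submatrix on each class is invertible, and some class has at least $K/q$ elements.

\emph{Covering.} Let $\Delta$ be the simplex of weights, and let
\[
\Delta_i=\{w\in\Delta:(q+1)w_i\abs{z_i}\le\norm z_w\text{ for all }z\in\NN_K\}.
\]
This set is closed and contains the facet $w_i=0$. Suppose some $w$ lies in no $\Delta_i$. Then for each $i$ there is $z^i\in\NN_K$ with $w_iz^i_i=1$ and $\norm{z^i}_w<q+1$. The matrix $Y_{ij}=w_jz^i_j$ has rank at most $Z<K/q$, contrary to the rank bound. Hence the sets $\Delta_i$ cover $\Delta$.

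Suppose they have no common point. Define a continuous map $f\colon\Delta\to\Delta$ by taking $f_i(w)$ proportional to the distance from $w$ to $\Delta_{i+1}$, with indices modulo $K$. By Brouwer's theorem it has a fixed point $w$. The covering property shows that some entry of $w$ is zero. But $w_{i+1}=0$ implies $w_i=f_i(w)=0$, so all entries are zero, which is impossible. A common point of the $\Delta_i$ is $q$-balanced. \qed

\subsection{Proof of Lemma \ref{lem:grad}}
\label{app:grad}

Replacing $u$ by $au$, we may assume $a=1$. Let $z$ attain the minimum in \eqref{eq:Snull}, and put $v=u-z$. Then $r_j=w_jg'(v_j;1)$, and $r$ belongs to the polytope
\[
\mathcal U=\{r\perp\NN_K:\abs{r_j}\le w_j\text{ for all }j\}.
\]

(a) Let $s$ be the sign vector of $u$, with $s_j=0$ off $J$. The affine function $\ell(r)=\norm s_w-s\tr r$ is non-negative on $\mathcal U$. By linear programming duality and \eqref{eq:nsp2},
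\[
\max_{r\in\mathcal U}s\tr r=\min_{z'\in\NN_K}\norm{s-z'}_w=\norm s_w .
\]
So the face $\mathcal U_s=\{r\in\mathcal U:\ell(r)=0\}$ is non-empty. On it, $r_j=w_js_j$ for $j\in J$.

The $\ell_1$ distance from $r\in\mathcal U$ to $\mathcal U_s$ is at most $c_0\ell(r)$, a special case of Hoffman's bound \cite{Hoffman}. Indeed, this holds at the finitely many vertices for a suitable $c_0$, and it extends to $\mathcal U$ by convexity. One constant serves for all of the finitely many $s$.

Let $\bar r\in\mathcal U_s$ be nearest to $r$. If $\abs{v_j}\ge L$, then $r_j=w_j\sign(v_j)$, and so $(\bar r_j-r_j)v_j\le0$. Therefore
\[
\ell(r)\min_{j\in J}\abs{u_j}\le(\bar r-r)\tr u=(\bar r-r)\tr v\le L\norm{\bar r-r}_1\le c_0L\,\ell(r).
\]
The hypothesis forces $\ell(r)=0$.

(b) Put $\rho=m/(q+1-m)$. Since $w$ is $q$-balanced, $\norm{z_J}_w\le\rho\norm{z_{J^c}}_w$. The function $g(\,\cdot\,;1)$ is $1$-Lipschitz, and $g(t;1)\ge(1-\delta)\abs t-1$. Hence
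\[
0\ge G(u-z)-G(u)\ge(1-\delta)\norm{z_{J^c}}_w-1-\norm{z_J}_w\ge(1-\delta-\rho)\norm{z_{J^c}}_w-1 .
\]
For $j\notin J$ with $w_j>0$, it follows that $\abs{v_j}=\abs{z_j}\le t_0$, where $t_0=1/(w_{\min}(1-\delta-\rho))$ does not depend on $L$. By \eqref{eq:flat},
\[
\abs{r_j}\le w_j\bigl[1-\delta(1-t_0/L)_+^2\bigr],
\]
which is at most $(1-\tau)w_j$ for large $L$. If $w_j=0$, then $r_j=0$. \qed

\subsection{Invariance along null modes}

\begin{lemma}
\label{lem:inv}
Let $\Psi$ be admissible and let $z\in\NN$. There are finitely supported sequences $z^m$, eventually equal to $z$ on each finite set, such that $\Theta(v\pm z^m)\to\Theta(v)$ for every finitely supported $v$. Consequently,
\begin{equation}
\label{eq:inv}
\sum_n\bigl[S(z\win n+v\win n)-S(z\win n)\bigr]=\Theta(v).
\end{equation}
\end{lemma}

\begin{proof}
Put $z^m_n=z_n\chi(n/m)$, where $\chi$ is smooth, compactly supported, and equal to one near zero. We claim that $\norm{h*z^m}_2\to0$. By linearity it suffices to treat $z_n=n^i\zeta^n$, where $\abs\zeta=1$ and $h$ contains the factor $(1,-\zeta)$ at least $i+1$ times. These factors map $z^m$ to $\zeta^n$ times the $(i+1)$st difference of $n^i\chi(n/m)$. That difference is $O(1/m)$ and is supported on $O(m)$ samples, which proves the claim.

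Let $f(x)=\half\norm{h*x}_2^2+\lam\Theta(x)$. By shift invariance, $f+\lam\norm\cdot_1$ is convex on all finitely supported sequences. On any line, $\norm\cdot_1$ is piecewise affine, so $f$ is piecewise convex and continuously differentiable. Hence $f$ is convex. Since $\Theta\le0=\Theta(0)$, we have $\nabla f(0)=0$, and so
\[
0\le f(x)\le\half\norm{h*x}_2^2 .
\]
If $e$ is finitely supported and $\eps=\norm{h*e}_2\in(0,1)$, then
\[
f(x+e)\le(1-\eps)f(x)+\eps f(x+e/\eps)\le f(x)+\tfrac\eps2\bigl(\norm{h*x}_2+1\bigr)^2 .
\]
Apply this with $(x,e)=(v,\pm z^m)$ and with $(x,e)=(v\pm z^m,\mp z^m)$. We get $f(v\pm z^m)\to f(v)$, and hence $\Theta(v\pm z^m)\to\Theta(v)$. For large $m$, the left side of \eqref{eq:inv} equals $\Theta(v+z^m)-\Theta(z^m)$, which tends to $\Theta(v)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

Admissibility gives $\abs{\Theta(x)}\le\norm x_1$.

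\medskip
(a) We use induction on $K$. Since $K\le Z$, every $u\in\RR^K$ equals $z\win0$ for some $z\in\NN$. If $K=1$, then \eqref{eq:inv} says that $S$ is additive. So $S$ is odd and non-positive, and therefore zero.

Let $K\ge2$. Only one window contains both samples $1$ and $K$. Applying \eqref{eq:inv} to $\alpha e_1+\beta e_K$, $\alpha e_1$ and $\beta e_K$ gives
\[
S(u+\alpha e_1+\beta e_K)-S(u+\alpha e_1)-S(u+\beta e_K)+S(u)=d(\alpha,\beta),
\]
where $d(\alpha,\beta)=\Theta(\alpha e_1+\beta e_K)-\Theta(\alpha e_1)-\Theta(\beta e_K)$ does not depend on $u$. Telescoping gives $d(m\alpha,m\beta)=m^2d(\alpha,\beta)$ for all positive integers $m$. The left side is $O(m)$, so $d=0$. Thus
\[
S(u)=S(u_1,\dots,u_{K-1},0)+S(0,u_2,\dots,u_K)-S(0,u_2,\dots,u_{K-1},0).
\]
Each term involves at most $K-1$ consecutive variables. After shifting summation indices in \eqref{eq:Psi}, the same penalty is admissible of order $K-1$, and the induction hypothesis applies.

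\medskip
(b) Suppose a non-zero $z\in\NN$, with support $\Omega$, has at most $2k-1$ non-zero entries in every window. By a diagonal argument, there is a sequence $t\to\infty$ along which
\[
f(J)=\lim\Theta(tz_J)/t
\]
exists for every finite $J\subset\Omega$. For $\abs J\le k$ we claim that
\begin{equation}
\label{eq:two}
f(J)=-\norm{z_J}_1,\qquad f(\Lambda\setminus J)=f(\Lambda)-\norm{z_J}_1 ,
\end{equation}
where $\Lambda\subset\Omega$ is any finite set containing all points of $\Omega$ within distance $K$ of $J$. The first identity is unbiasedness. For the second, apply \eqref{eq:inv} to the null mode $tz$ and $v=-tz_J$. This gives $\Theta(tz_{\Lambda\setminus J})-\Theta(tz_\Lambda)=\Theta(-tz_J)$, and unbiasedness applies again.

By M\"obius inversion,
\[
f(J)=\sum_{J'\subset J}\hat f(J'),\qquad \hat f(J)=\sum_{J'\subset J}(-1)^{\abs{J\setminus J'}}f(J').
\]
If $J$ lies in no window, then each term of $\Theta$ ignores some element of $J$, and so $\hat f(J)=0$. We show that $\hat f(J)=0$ whenever $\abs J\ge2$.

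Otherwise, choose such a $J$ with $\hat f(J)\ne0$ and with the largest diameter. Let $i<j$ be its endpoints, and let $\Gamma$ be the set of points of $\Omega$ strictly between them. Then $\abs\Gamma\le2k-3$. For finite $Y\subset\Omega\setminus\{i,j\}$, put
\[
d(Y)=f(Y\cup\{i,j\})-f(Y\cup\{i\})-f(Y\cup\{j\})+f(Y)=\sum_{Y'\subset Y}\hat f(Y'\cup\{i,j\}).
\]
By maximality of the diameter, $d(Y)=d(Y\cap\Gamma)$.

Let $Y\subset\Gamma$. If $\abs Y\le k-2$, then the first identity in \eqref{eq:two} gives $d(Y)=0$. Otherwise $\abs{\Gamma\setminus Y}\le k-2$. Take $\Lambda$ large and put $Y^*=\Lambda\setminus((\Gamma\setminus Y)\cup\{i,j\})$. Each of the four sets in $d(Y^*)$ is $\Lambda$ with at most $k$ points removed. So the second identity gives $d(Y)=d(Y^*)=0$. Thus $d$ vanishes on all subsets of $\Gamma$. M\"obius inversion gives $\hat f(J)=0$, a contradiction.

Hence $f$ is additive, that is, $f(\Lambda)=-\norm{z_\Lambda}_1$ for all finite $\Lambda\subset\Omega$. Removing one point $i$ from $\Lambda$ then raises $f$ by $\abs{z_i}>0$. This contradicts the second identity in \eqref{eq:two}.

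\medskip
(c) The function $T(u)=-\half[S(u)+S(-u)]$ is even, convex and non-negative, with $T(0)=0$. So $\nu(u)=\lim_{t\to\infty}T(tu)/t$ exists in $[0,\infty]$, and $\nu$ is even and sublinear. Unbiasedness gives $\sum_n\nu(x\win n)=\norm x_1$ whenever $x$ has at most $k$ non-zero samples.

Taking a single spike shows that the numbers $w_j=\nu(e_j)$ sum to one. Sublinearity gives $\nu\le\norm\cdot_w$. Since $\sum_n\norm{x\win n}_w=\norm x_1$, we must have $\nu(u)=\norm u_w$ whenever $u$ has at most $k$ non-zero entries.

For $z\in\NN$ and large $m$, Lemma~\ref{lem:inv} gives
\[
0\le T(z\win0)\le-\half[\Theta(z^m)+\Theta(-z^m)]\to0 .
\]
So $\nu$ vanishes on $\NN_K$. For $z\in\NN_K$ and $\abs J\le k$, it follows that
\[
\norm{z_J}_w=\nu(z_J)\le\nu(z)+\nu(z_{J^c})\le\norm{z_{J^c}}_w ,
\]
which is \eqref{eq:nsp}.

Finally, $K>Z$ by (a). Choose $j$ with $w_j>0$, and choose $z\in\NN_K$ equal to $e_j$ on $Z$ consecutive positions that include $j$. Then $\norm z_w>0$, and $z$ has at most $K-Z+1$ non-zero entries. By \eqref{eq:nsp} it has at least $2k$. Hence $K\ge Z+2k-1$. \qed

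\end{document}
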